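# Optimization with queries of prescribed sizes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We wish to choose $k$ out of $n$ items so as to maximize a coverage function, using only value queries whose sizes belong to a prescribed set $\Lambda$. Feige and Tennenholtz studied the case $\Lambda=\{k\}$. We characterize the sets $\Lambda$ that allow a constant approximation ratio. For large $n$, the answer is governed by
$$\mu=\sum_{s\in\Lambda}\min\Big(\frac sk,\frac ks\Big).$$
A constant ratio is attainable if and only if $\mu=\Omega(1)$, and for smaller $\mu$ the best ratio is $\mu$, up to a logarithmic factor. This is an analogue of the Müntz–Szász theorem of approximation theory. For general monotone submodular functions only the largest term of the sum matters.

We also determine, up to a constant factor, the best ratio attainable with $Q$ queries when an interval of sizes around $k$ is forbidden. In particular, when $k\gg\log^2n$, the essentially optimal ratio $1-\frac1e-\epsilon$ can be reached in polynomial time without ever querying a set of more than $k/\log n$ items. Queries of size $o(k/\log n)$ give no constant ratio in polynomial time. The lower bounds hold for adaptive randomized algorithms that receive exact replies.

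## 1 Introduction

This work asks how far the size of an experiment may be from the size of the solution that it is meant to find. Section 1.1 defines the problem, Section 1.2 illustrates it, and Section 1.3 states the answers.

### 1.1 Max k-coverage with prescribed query sizes

Let $U$ be a set of $n$ items, each of which covers some elements. For $A\subseteq U$, let $w(A)$ be the number of elements that are covered by the items of $A$ and by no other item. The associated *coverage function* is
$$f(T)=\sum_{A:\,A\cap T\ne\emptyset}w(A).$$
In *max $k$-coverage* one seeks a $k$-set of largest value. We write $O$ for such a set and $\mathrm{opt}=f(O)$. A randomized algorithm has ratio $\rho$ if on every instance its output has expected value at least $\rho\cdot\mathrm{opt}$.

The algorithm learns about $f$ only through value queries. Feige and Tennenholtz [7] proposed that the cost of a query should depend on its size, and studied the case in which only size $k$ is affordable. Here the affordable sizes form an arbitrary set $\Lambda\subseteq\{1,\dots,n\}$. A *$\Lambda$-query* is a set $T$ with $|T|\in\Lambda$, and the reply is the exact value $f(T)$.

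### 1.2 Examples

In the scenario of [7], a firm selects a menu of $k$ items, and $f(T)$ counts the clients who find something they like in $T$. A query is a trial run of a menu.

The trial often cannot have the same size as the product. A retailer who is planning a store with $k$ items may have only a small kiosk in which to experiment. If shelves may be left empty then $\Lambda=\{1,\dots,s\}$, and otherwise $\Lambda=\{s\}$. In the other direction, a service that must pick $k$ titles for an offline package may be able to experiment only on its online catalog, which must always hold at least $s\gg k$ titles.

For general submodular functions each of these restrictions loses a factor proportional to the mismatch between $s$ and $k$. For coverage functions they behave very differently, both from this and from each other.

### 1.3 Results

For nonempty $\Lambda$, let
$$\mu=\sum_{s\in\Lambda}\min\Big(\frac sk,\frac ks\Big),\qquad \mu_{\max}=\max_{s\in\Lambda}\min\Big(\frac sk,\frac ks\Big).$$
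All implicit constants are absolute. We fix $D=2\cdot10^5$, and make no attempt to optimize it.

**Theorem 1** *Let $\rho$ be the best ratio for max $k$-coverage with unlimited computation and unlimited $\Lambda$-queries.*

*(a) If $n\ge D\max(\Lambda\cup\{k\})$, then $\rho=\Omega(\min(1,\mu))$.*

*(b) If $\mu\le\frac12$ and $n\ge k/\mu$, then $\rho=O\Big(\min\Big(\mu\log\frac k\mu,\ \sqrt{\mu\log\frac1\mu}\Big)\Big)$.*

The first bound in (b) shows that (a) is tight up to a logarithm. The second shows that $\mu=\Omega(1)$ is precisely the condition for a constant ratio. For example:

- A single size $s$ gives a constant ratio if and only if $s=\Theta(k)$.
- All sizes up to $s$ do so if and only if $s=\Omega(\sqrt k)$.
- The perfect squares up to $s$ do so if and only if $s=\Omega(k^{2/3})$.

Thus uniformity of size can be very expensive even for coverage functions. Queries of size at most $\sqrt k$ give a constant ratio, whereas queries of size exactly $\sqrt k$ give $O(\log k/\sqrt k)$.

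For general submodular functions, different sizes do not add up.

**Proposition 2** *For nonnegative monotone submodular functions, the best ratio with unlimited $\Lambda$-queries lies between $\mu_{\max}$ and $2\mu_{\max}+k/n$.*

The algorithm of Theorem 1 is not efficient. In the settings of the next theorem there are efficient algorithms, and they lose essentially nothing.

**Theorem 3** *Let $0<\epsilon\le\frac12$. Max $k$-coverage can be approximated within $1-\frac1e-O(\epsilon)$:*

*(a) using only queries of size at most $s$, in time $\mathrm{poly}(n)\,(1/\epsilon)^{O(k/s)}$, if $\sqrt{60k\ln(1/\epsilon)}\le s\le k$;*

*(b) using only queries of size at least $s$, in time $\mathrm{poly}(n)\,2^{O(s/(\epsilon k))}$, if $4/\epsilon\le k\le s\le n/4$.*

For fixed $\epsilon$ the time is polynomial down to $s=k/\log n$ in (a), and up to $s=k\log n$ in (b). Beating $1-\frac1e$ by a constant is NP-hard even for explicit instances [6]. The range of sizes is best possible as well.

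**Theorem 4** *There is a constant $C_0$ for which the following holds. Let $0\le s_1<k<s_2$, where $s_2\le n/4$ or $s_2=\infty$, and let $Q\ge n^{C_0}$. The best ratio for max $k$-coverage using $Q$ queries, each of size at most $s_1$ or at least $s_2$, is*
$$\Theta\left(\min\left(1,\ \frac kn+\frac{s_1\min(s_1,\log Q)}{k}+\frac{k\log Q}{s_2}\right)\right).$$
*This ratio is attained in time $\mathrm{poly}(Q)$. The negative result allows unlimited computation, and holds for all $Q\ge n$ and all $s_2>k$.*

### 1.4 Related work

With unrestricted queries, the greedy algorithm has ratio $1-\frac1e$ [11]. For $\Lambda=\{k\}$ and polynomially many queries, Feige and Tennenholtz [7] showed that $\frac12$ is the threshold for submodular functions, and that a strictly better ratio is possible for coverage functions. They asked for the best constant in the latter case, a question that we do not address. Pedramfar and Aggarwal [15] extend the submodular threshold to functions with bounded curvature and weak diminishing returns.

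Downie, Gharesifard and Smith [3] study queries of size at most $s$. They prove an upper bound of $s/k$ on the ratio for submodular functions, and give guarantees that depend on curvature. Proposition 2 is a simple variation on their example, included for comparison.

The closest precursor of our results is the approximate inclusion–exclusion of Linial and Nisan [10]. They show that for $s\le\sqrt k$, unions of at most $s$ out of $k$ given sets determine the size of the whole union within a factor $\Theta(k/s^2)$. This implies Theorem 1(a) for $\Lambda=\{1,\dots,s\}$, through an exhaustive search. A related square root threshold for choice models appears in [2]. Hardness of estimating one union does not by itself give matching hardness of optimization, since an algorithm may mix several candidate solutions. Extrapolation by a logarithmic factor is familiar from the estimation of unseen species [14]. There the obstacle is sampling noise, whereas our replies are exact.

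We borrow several tools. Contour integrals with Blaschke products are a standard approach to Müntz approximation, and [1] covers these as well as the Markov and Chebyshev inequalities. We use Newman's inequality [12], and an argument modeled on Harris's bound for homogeneous polynomials [9]. The Chebyshev approximation of a monomial is from [13] (see also [16]). Optimizing the distribution of $k$ independent draws appears in [4], and search guided by an auxiliary potential appears in [8]. Lemma 11 adapts the embeddings by exponential random variables of [17]. The last step in the proof of Theorem 4 is the likelihood ratio argument of differential privacy [5].

## 2 Proofs

Let $\Lambda_1$ and $\Lambda_2$ consist of the sizes in $\Lambda$ that are at most $k$ and larger than $k$, respectively. Put
$$N=\sum_{s\in\Lambda_1}s,\qquad H=\sum_{s\in\Lambda_2}\frac1s,\qquad\text{so that}\qquad \mu=\frac Nk+kH.$$
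Outputs with fewer than $k$ items are padded arbitrarily. By submodularity, a random $t$-subset of $S$ has expected value at least $\frac t{|S|}f(S)$. Hence the best $s$-set, after padding or subsampling, gives ratio $\min(s/k,k/s)$.

### 2.1 Approximating max k-coverage using Λ-queries

For an integer $M$, let $\varphi_t(a)$ be the probability that a random $t$-subset of an $M$-set misses a fixed $a$-subset. We need a Müntz theorem for these functions.

**Lemma 5** *Let $L$ be a finite set of positive integers with $\sum_{t\in L}1/t\le1$, let $q$ be a positive integer, and let $M\ge D\max(L\cup\{q\})$. There are reals $c_t$ such that for $a=0,\dots,M$,*
$$\Big|\varphi_q(a)-\sum_{t\in L}c_t\varphi_t(a)\Big|\le\exp\Big(-\sum_{t\in L}\min\Big(\frac tq,\frac qt\Big)\Big).$$

**Proof.** We may assume $q\notin L$. Let $L'=L\cup\{q\}$, $\kappa=\max L'$ and $x_t=1-t/\kappa\in[0,1)$. Define
$$F_a(x)=\prod_{i=0}^{a-1}\Big(1-\frac{\kappa(1-x)}{M-i}\Big),\qquad B(x)=\prod_{t\in L}\frac{x-x_t}{1-x_tx},$$
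$$R(x)=\frac{B(x_q)}{B(x)}\cdot\frac{1-x_q^2}{(x-x_q)(1-x_qx)}.$$
Then $F_a(x_t)=\varphi_t(a)$. The poles of $R$ in the unit disc are the points $x_t$ for $t\in L'$. They are simple, their residues $r_t$ are real, and $r_q=1$. With $c_t=-r_t$, the error is
$$e(a)=\sum_{t\in L'}r_t\varphi_t(a)=\frac1{2\pi i}\oint_{|x|=1}F_a(x)R(x)\,dx.$$
It suffices to show that $|e(a)|\le|B(x_q)|$, because
$$|B(x_q)|=\prod_{t\in L}\frac{|t-q|}{t+q-tq/\kappa}\le\prod_{t\in L}\Big(1-\min\Big(\frac tq,\frac qt\Big)\Big).$$

Suppose that $a\le M-\kappa$. Every factor of $F_a$ is a convex combination of $1$ and $x$, so $|F_a|\le1$ on the unit circle. On the circle $|B|=1$, and so $|R|$ is $|B(x_q)|$ times a Poisson kernel, whose average is $1$. The claim follows.

Suppose that $a>M-\kappa$. Then $\varphi_t(a)\le(1-a/M)^t\le D^{-t}$. Computing the residues and using $(1-x_q^2)(1-x_t^2)\le(1-x_qx_t)^2$ gives, for all $t\in L'$,
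$$\frac{|r_t|}{|B(x_q)|}\le\prod_{u\in L'\setminus\{t\}}\frac{1-x_tx_u}{|x_t-x_u|}\le\prod_{u\in L'\setminus\{t\}}\frac{t+u}{|t-u|}.$$
Since the $u$ are distinct integers, those with $u<t$ contribute at most $\binom{2t-1}t\le4^t$, and those with $t<u\le2t$ contribute at most $\binom{3t}t\le8^t$. The others contribute at most $\prod(1+4t/u)\le e^{8t}$. As $32e^8\le D/2$, we get $|e(a)|\le|B(x_q)|\sum_{t\ge1}2^{-t}$. ■

We now prove Theorem 1(a).

**Proof.** We give one algorithm of ratio $\Omega(\min(1,N/k))$ and another of ratio $\Omega(\min(1,kH))$.

*Small sizes.* Insert the members of $\Lambda_1$ into $L$ in decreasing order, stopping just before $\sum_L1/t$ would exceed $1$. If the process stops at size $u$, then $(|L|+1)/u>1$. So $L$ has at least $u$ members, and at most $u$ smaller sizes are left out. Hence $N'=\sum_Lt\ge N/2$.

Let $q=\min(k,\lfloor N'/15\rfloor)$. If $q<\max L$, the best set of size $\max L$ has ratio at least $N/(30k)$. Otherwise apply Lemma 5 with $M=Dq\le n$. Its error $e(a)$ is at most $e^{-15}$ in absolute value.

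For an $M$-set $S$, let $g_t(S)$ be the average of $f$ over the $t$-subsets of $S$. Then
$$\Big|g_q(S)-\sum_{t\in L}c_tg_t(S)\Big|=\Big|\sum_Aw(A)\big(e(0)-e(|A\cap S|)\big)\Big|\le2e^{-15}f(S).$$
Since $f(S)\le Dg_q(S)$, this is at most $g_q(S)/3$. So $\Lambda$-queries suffice to find an $M$-set $S$ for which $g_q(S)$ is at least half of its maximum. Considering an $M$-set that contains the best $q$-set, we see that this maximum is at least $\frac q{Dk}\mathrm{opt}$. Output a random $q$-subset of $S$.

*Large sizes.* Insert the numbers $s-k$, for $s\in\Lambda_2$, into $L$ in increasing order, with the same stopping rule. Then $H'=\sum_L1/t$ satisfies $\frac12\min(1,H)\le H'\le1$. Let $M=n-k$.

There are $q\le\lceil3/H'\rceil$ and $h=\sum_Lc_t\varphi_t$ with $|h-\varphi_q|\le e^{-3}<0.05$. Indeed, either $L$ has a member that can serve as $q$, or Lemma 5 applies with $q=\lceil3/H'\rceil$. Set $h(a)=0$ for $a>M$.

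For a $k$-set $S$, let $P_t$ be a random $t$-subset of $U\setminus S$. The quantity $\sum_Lc_tE[f(S\cup P_t)]$ is computable from $\Lambda$-queries. Up to an additive term independent of $S$, it equals
$$g(S)=\sum_{A\cap S\neq\emptyset}w(A)h(|A|).$$
With equal probabilities, output a maximizer of $g$ or a uniformly random $k$-set.

Call $A$ *light* if $|A|\le M/(2q)$. Then $h(|A|)\ge0.45$ for light $A$, and $-0.05\le h\le1.05$ always. If light sets contribute at least half of $f(O)$, then $g(O)\ge0.2\,\mathrm{opt}$, and the maximizer of $g$ has value at least $\mathrm{opt}/6$. Otherwise the random set has expected value at least $\frac12(1-e^{-k/(4q)})\mathrm{opt}$, since sets that are not light have at least $n/(4q)$ items. In both cases the ratio is $\Omega(\min(1,kH))$. ■

### 2.2 Hardness results

We start with Proposition 2, whose positive part was noted above.

**Proof.** We may assume $k\notin\Lambda$. Let $s_1=\max(\Lambda_1\cup\{0\})$ and $s_2=\min(\Lambda_2\cup\{\infty\})$. Choose a random $k$-set $O$, and give a set with $g$ items in $O$ and $b$ other items the value
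$$\min\big(k,\ g+\min(b,\ s_1+bk/s_2)\big).$$
This function is monotone and submodular. It equals $|T|$ when $|T|\le s_1$ and equals $k$ when $|T|\ge s_2$, so the replies reveal nothing about $O$. The output has expected value at most $k^2/n+s_1+k^2/s_2$, whereas $\mathrm{opt}=k$. ■

**Notation.** For a signed measure $\sigma$ on the subsets of $U$, let $\|\sigma\|=\sum_A|\sigma(A)|$ and
$$\hat\sigma(T)=\sum_{A\cap T=\emptyset}\sigma(A).$$
Weights $w$ define the function $f(T)=\hat w(\emptyset)-\hat w(T)$. We allow real weights for now.

Let $\sigma*\tau$ be the image of the product measure under $(A,B)\mapsto A\cup B$, so that $\widehat{\sigma*\tau}=\hat\sigma\hat\tau$. Let $\pi_\theta$ be the distribution that includes each item independently with probability $\theta$. Thus $\hat\pi_\theta(T)=(1-\theta)^{|T|}$, and $\pi_0$ is the point mass on $\emptyset$.

Fix $m\ge2$ disjoint $k$-sets $O_1,\dots,O_m$, and let $O_0$ contain the remaining items. We call these sets *clusters*. For $1\le\alpha\le m$, let $p_\alpha$ be the uniform distribution on the singletons of $O_\alpha$, minus $\pi_0$. Then $\hat p_\alpha(T)=-|T\cap O_\alpha|/k$.

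The measure $p_\alpha$ makes $O_\alpha$ a good solution, and we wish to conceal it. A *mask* consists of signed measures $\tau_1,\dots,\tau_m$ and a measure $\beta$ with $|\tau_\alpha|\le\beta$ pointwise for all $\alpha$. Its *cost* is $\eta=\|\beta\|$. We always write $\sigma_\alpha=p_\alpha+\tau_\alpha$.

**Lemma 6** *Let $\Pi$ be a mixture of the distributions $\pi_\theta$ in which $\theta$ has mean $\bar\theta$, and let $e_\alpha$ be a nonnegative measure. The weights $(\pi_0+\beta+\sigma_\alpha)*\Pi+e_\alpha$ are nonnegative. Their coverage function satisfies $f(O_\alpha)\ge1$, and every $k$-set $S$ has*
$$f(S)\le|S\cap O_\alpha|/k+k\bar\theta+2\eta+\|e_\alpha\|.$$

**Proof.** The measure $(\pi_0+p_\alpha)*\Pi$ is a probability distribution. A set drawn from it always meets $O_\alpha$, and meets $S$ with probability at most $|S\cap O_\alpha|/k+k\bar\theta$. The measure $\beta+\tau_\alpha$ is nonnegative and has mass at most $2\eta$. ■

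Most of our masks use the following distribution $\beta_{u,v}$, for $u,v\in[0,1]$. Every cluster tosses a fair coin to choose the label $u$ or $v$. Every item is then independently *left out* of $A$ with probability equal to the label of its cluster.

Let $\beta^\alpha_{u,v}$ be this distribution conditioned on $O_\alpha$ choosing the first label. Then $\beta^\alpha_{u,v}+\beta^\alpha_{v,u}=2\beta_{u,v}$, so one measure of mass $2$ dominates all $m$ conditional distributions. With $t_\gamma=|T\cap O_\gamma|$,
$$\hat\beta^\alpha_{u,v}(T)=u^{t_\alpha}\prod_{\gamma\ne\alpha}\frac{u^{t_\gamma}+v^{t_\gamma}}2,\qquad(\partial_u-\partial_v)\hat\beta^\alpha_{u,v}(T)\Big|_{u=v=1}=t_\alpha.\tag{1}$$

We also use Newman's inequality [12]: if $P$ is a polynomial whose distinct exponents sum to at most $N$, then $\max_{[0,1]}|xP'(x)|\le11N\max_{[0,1]}|P|$. The inequality can be iterated, because $xP'$ has no new exponents. Expanding $P(e^y)$ in powers of $y$ then gives
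$$|P(x)|\le x^{11N}\max_{[0,1]}|P|\qquad\text{for }x\ge1.\tag{2}$$

**Lemma 7** *For each of the following costs, there is a mask with $\hat\sigma_\alpha(T)=0$ for all $\alpha$ and all $T$ with $|T|\in\Lambda_1\cup\{0\}$:*

*(i) $O(s^2/k)$, where $s=\max(\Lambda_1\cup\{0\})$;*

*(ii) $O(N\log(N+2)/k)$;*

*(iii) $O\big(\sqrt{N\log m/k}+N\log m/k\big)$.*

**Proof.** If $\Lambda_1$ is empty, the zero mask works. Otherwise let $\mathcal P$ be the space of polynomials $P(u,v)$ all of whose monomials have total degree in $\Lambda_1\cup\{0\}$. Let $K$ be the norm of the functional $P\mapsto(\partial_u-\partial_v)P(1,1)$ on $\mathcal P$, with respect to the maximum norm on $[0,1]^2$.

By the Hahn–Banach and Riesz theorems, this functional is integration against a signed measure $\nu$ on $[0,1]^2$ of norm $K$. Set
$$\tau_\alpha=\frac1k\int\beta^\alpha_{u,v}\,d\nu,\qquad\beta=\frac2k\int\beta_{u,v}\,d|\nu|.$$
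The polynomial in (1) is homogeneous of degree $|T|$, so this mask has the required property. Its cost is $2K/k$.

(i) Markov's inequality states that a polynomial of degree $d$, bounded by $1$ on an interval of length $\ell$, has derivative at most $2d^2/\ell$ there. Hence $K\le4s^2$.

(ii) Let $P\in\mathcal P$ be bounded by $1$ on the square, and let $g(x)=P(1+x,1-x)$. Applying (2) along rays from the origin gives $|g(x)|\le(1+|x|)^{11N}$ on $[-1,1]$. For real $|x|>1$, since $\deg g\le N$, Chebyshev's growth inequality gives $|g(x)|\le2^{11N}(2|x|)^N$. Hence $|g(x)|\le(1+|x|)^{13N}$ on the whole real line.

Let $X$ be a standard Cauchy variable, and let $r=1/(N\ln(8N))$. The logarithm of the modulus of a polynomial is at most the Poisson integral of its values on the real line. So for $|x+iy|\le r$,
$$\ln|g(x+iy)|\le E\ln|g(x+yX)|\le13N\,E\ln(1+r+r|X|)=O\Big(Nr\ln\frac1r\Big)=O(1).$$
Cauchy's estimate gives $|g'(0)|=O(1/r)$, and hence $K=O(N\log(N+2))$.

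(iii) Here we use a different mask. By (2) and rescaling, a polynomial with exponents in $\Lambda_1\cup\{0\}$ that is bounded by $1$ on $[0,e^{-1/N}]$ is bounded by $e^{11}$ at $1$. So there is a signed measure $\omega$ on that interval, of norm at most $e^{11}$, with $\int u^t\,d\omega=1$ for all $t\in\Lambda_1\cup\{0\}$. Set
$$\tau_\alpha=-\int p_\alpha*\pi_{1-u}\,d\omega(u),\qquad\beta=\max_\alpha|\tau_\alpha|.$$
Then $\hat\sigma_\alpha(T)=\hat p_\alpha(T)\big(1-\int u^{|T|}d\omega\big)$, which vanishes as required.

The measure $p_\alpha*\pi_\theta$ has density $|A\cap O_\alpha|/(k\theta)-1$ with respect to $\pi_\theta$. By Bernstein's inequality for binomial variables, the largest absolute value of these $m$ densities has expectation $O\big(\sqrt{\log m/(k\theta)}+\log m/(k\theta)\big)$. On the support of $\omega$ we have $\theta=1-u\ge1/(2N)$, which gives the stated cost. ■

Large queries are handled by an additional construction.

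**Lemma 8** *For every integer $j\ge1$ there are a mixture $\Pi$ with $\bar\theta\le24jH$ and a signed measure $\Gamma$ with $\|\Gamma\|\le2^{-j}$, such that $\hat\Pi(T)+\hat\Gamma(T)=0$ whenever $|T|\in\Lambda_2$.*

**Proof.** If $\Lambda_2$ is empty, take $\Pi=\pi_0$ and $\Gamma=0$. Otherwise let $b=12H$. The density $a(x)=xe^{-x/b}/b^2$ on $[0,\infty)$ has mean $2b$ and Laplace transform $(1+bz)^{-2}$. Let
$$B(z)=\prod_{s\in\Lambda_2}\frac{s-z}{s+z},\qquad G(z)=\frac{1-B(z)}{(1+bz)^2}.$$
The rational function $G$ vanishes at infinity and has only negative poles. It is therefore the Laplace transform of a real, exponentially decaying function $g$ on $[0,\infty)$. The transforms of $g$ and $a$ agree on $\Lambda_2$.

For real $y$ we have $|B'(iy)|\le2H$, and hence $|1-B(iy)|\le2H|y|$. It follows that
$$b^2|G(iy)|^2\le\frac{4H^2}{1+b^2y^2},\qquad|G'(iy)|\le\frac{6H}{1+b^2y^2}.$$
By the Cauchy–Schwarz inequality and Plancherel's theorem,
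$$\|g\|_1^2\le\int_0^\infty\frac{dx}{b^2+x^2}\int_0^\infty(b^2+x^2)g(x)^2dx\le\frac\pi{2b}\cdot\frac1{2\pi}\cdot\frac{40\pi H^2}b<\frac14.$$
Let $a_j$ and $g_j$ be the $j$-fold convolution powers of $a$ and $g$ on the real line. Take $\Pi=\int\pi_{1-e^{-x}}\,a_j(x)dx$ and $\Gamma=-\int\pi_{1-e^{-x}}\,g_j(x)dx$. The claims follow from $\hat\pi_{1-e^{-x}}(T)=e^{-x|T|}$ and $1-e^{-x}\le x$. ■

We now prove Theorem 1(b).

**Proof.** Let $m=\lfloor1/\mu\rfloor$. Take a mask from Lemma 7, and take $\Pi,\Gamma$ from Lemma 8 with $j=\lceil2\log_2(1/\mu)\rceil$. Define
$$e_\alpha=\sigma_\alpha*\Gamma+\sum_{\gamma=1}^m|\sigma_\gamma*\Gamma|,\qquad w_\alpha=(\pi_0+\beta+\sigma_\alpha)*\Pi+e_\alpha.$$
Then $e_\alpha\ge0$ and $\|e_\alpha\|\le(m+1)(2+\eta)\mu^2$.

The part of $\hat w_\alpha(T)$ that depends on $\alpha$ is $\hat\sigma_\alpha(T)(\hat\Pi(T)+\hat\Gamma(T))$. It vanishes whenever $|T|\in\Lambda\cup\{0\}$. Hence all $m$ instances give the same reply to every $\Lambda$-query. Averaging Lemma 6 over $\alpha$ shows that
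$$\rho=O\Big(\frac1m+kH\log\frac1\mu+\mu+\eta\Big)=O\Big(\mu\log\frac1\mu+\eta\Big).$$
As $N\le\mu k$, masks (ii) and (iii) give the two bounds.

Finally, equality of the replies is a homogeneous linear system in $w_1,\dots,w_m$ with integer coefficients. Rational points are dense among its nonnegative solutions. After an arbitrarily small perturbation and a scaling, all weights are integers. ■

### 2.3 Efficient algorithms for max k-coverage

An element that one random item covers with probability $\theta$ is missed by $k$ independent items with probability $(1-\theta)^k$. We need a substitute for this function that has degree less than $s$. Under the assumptions of Theorem 3(a), let $d=\lceil24(k/s)\ln(1/\epsilon)\rceil$. Then $d\ge16$ and $s\ge2d+3$.

**Lemma 9** *There is an explicit polynomial $h(\theta)=\sum_{t=0}^{s-1}c_t(1-\theta)^t$ with $\sum|c_t|\le9^d$ such that, on $[0,1]$,*
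$$h(\theta)\ge\max\big(0,\ (1-\theta)^k-2\epsilon\big),\qquad k\theta h(\theta)\le k\theta(1-\theta)^k+O(\epsilon)\min(1,k\theta).$$

**Proof.** Let $r=\lfloor s/(2d+3)\rfloor\ge s/(6d)$, and write $k=2Mr+r'$ with $r\le r'<3r$. Then $1\le M\le3dk/s$, and so $d^2\ge8M\ln(1/\epsilon)$.

Let $X$ be a sum of $M$ independent random signs, and let $T_j$ be the Chebyshev polynomials. Set
$$y=(1-\theta)^r,\qquad P(y)=\sum_{|j|\le d}\Pr[X=j]\,T_{|j|}(y),\qquad h(\theta)=(1-\theta)^{r'}P(y)^2.$$
The degree of $h$ is less than $(2d+3)r\le s$. The absolute values of the coefficients of $T_j$ sum to at most $3^j$, so $\sum|c_t|\le9^d$.

Write $y=\cos\phi$. Since $y^M=E\cos(X\phi)$,
$$y^M-P(y)=2\sum_{j>d}\Pr[X=j]\cos(j\phi).$$
We bound this error in two ways. First, it is at most $2e^{-d^2/(2M)}\le\epsilon$ in absolute value.

Second, $\Pr[X=j]$ decreases along the positive $j$ of the parity of $M$. At least $d/8$ such $j$ lie in $(d/2,d]$, and $\Pr[X>d/2]\le e^{-d^2/(8M)}\le\epsilon$. So $\Pr[X=j]\le8\epsilon/d$ for $j>d$. Sums of $\cos(j\phi)$ over consecutive $j$ of one parity are bounded by $1/|\sin\phi|$. Summation by parts now gives
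$$(1-y^2)\big(y^M-P(y)\big)^2\le(16\epsilon/d)^2=O(\epsilon^2/M).$$

Let $\Delta=(1-\theta)^{r'/2}(P(y)-y^M)$, so that $h=((1-\theta)^{k/2}+\Delta)^2$. The first bound gives $|\Delta|\le\epsilon$. The second gives $k\theta\Delta^2=O(\epsilon^2)$, because $k\theta(1-\theta)^{r'}\le5Mr\theta y\le5M(1-y)$. The lemma follows on expanding the square and using $k\theta(1-\theta)^{k/2}\le\min(1,k\theta)$. ■

Let $B=9^d$. For a probability vector $x$ on $U$, write $x(A)=\sum_{i\in A}x_i$, and let $R_t$ be the set of items seen in $t$ independent draws from $x$. The algorithm climbs the potential $\Phi(x)=\sum_Aw(A)\int_0^{x(A)}h(\theta)d\theta$. Its partial derivatives are
$$G_i(x)=\sum_{A\ni i}w(A)h(x(A))=\sum_{t<s}c_t\,E\big[f(R_t\cup\{i\})-f(R_t)\big].\tag{3}$$
The right-hand side involves only sets of size at most $s$.

Let $\gamma=\epsilon/(ksB)$ and $J=\lceil Bk/(\epsilon\gamma)\rceil$. The algorithm is as follows.

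1. Start with an arbitrary probability vector $x$.
2. Repeat $J$ times:
   - (a) Record $x$. Estimate each $G_i(x)$ from (3), using $\lceil n(Bk/\epsilon)^2\rceil$ samples of each expectation.
   - (b) For the item $i$ with the largest estimate, replace $x$ by $(1-\gamma)x+\gamma\mathbf 1_{\{i\}}$.
3. Choose one of the recorded vectors uniformly at random, and output a set $R_k$ drawn from it.

We now prove Theorem 3.

**Proof.** (a) The running time is $\mathrm{poly}(n,B,1/\epsilon)$, as claimed. Every sampled marginal value lies in $[0,\mathrm{opt}]$. By a variance bound, the largest of the $n$ estimation errors in a step has expectation at most $\epsilon\,\mathrm{opt}/k$.

We have $0\le h\le B$ and $|h'|\le sB$. Hence $0\le\Phi\le B\,\mathrm{opt}$. The second derivative of $\Phi$ in direction $\mathbf 1_{\{i\}}-x$ is at most $2sB\,\mathrm{opt}$ in absolute value, since $\sum_Aw(A)(1_{i\in A}-x(A))^2\le2\,\mathrm{opt}$.

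Let $\mathrm{gap}(x)=\max_iG_i(x)-\sum_ix_iG_i(x)$. A step increases $\Phi$ in expectation by at least $\gamma(\mathrm{gap}(x)-3\epsilon\,\mathrm{opt}/k)$. Summing over the steps, the vector $x$ chosen in step 3 satisfies $E[\mathrm{gap}(x)]\le4\epsilon\,\mathrm{opt}/k$.

Fix this $x$. Write $\theta_A=x(A)$, and let $o_A$ be the indicator of $A\cap O\neq\emptyset$. For every $A$,
$$1-(1-\theta_A)^k\ \ge\ \Big(1-\frac1e\Big)o_A-(1-\theta_A)^k(o_A-k\theta_A).\tag{4}$$
For $o_A=1$ this says that $k\theta(1-\theta)^k\le1/e$. For $o_A=0$ it says that $(1+k\theta)(1-\theta)^k\le1$.

Moreover, $\sum_Aw(A)\min(1,k\theta_A)\le2E[f(R_k)]\le2\,\mathrm{opt}$. So Lemma 9 gives
$$\sum_Aw(A)(1-\theta_A)^k(o_A-k\theta_A)\le\sum_Aw(A)h(\theta_A)\big(|A\cap O|-k\theta_A\big)+O(\epsilon)\mathrm{opt}.$$
The sum on the right equals $\sum_{i\in O}G_i-k\sum_ix_iG_i\le k\cdot\mathrm{gap}(x)$. Summing (4) with weights $w(A)$ and taking expectations proves (a).

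(b) For an integer $d\le s$, fix $2d$ disjoint blocks of $\lceil s/d\rceil$ items each. Together they contain at most $4s\le n$ items. Write $f=f_1+f_2$, where $f_1$ counts the elements that at least $d$ of the blocks fail to cover.

If $P$ is a union of at least $d$ blocks, then $f(S\cup P)-f(P)$ takes two permitted queries. It counts the elements that are covered by $S$ and missed by every block in $P$. Inclusion–exclusion over the larger unions gives the number of those missed by exactly these blocks. Thus $f_1(S)$ can be computed exactly in time $\mathrm{poly}(n)2^{O(d)}$.

Run $k-\ell$ steps of the greedy algorithm on $f_1$, and add $\ell$ independent uniform items from the union of the blocks. Each element counted by $f_2$ is covered by more than $d$ items of this union. With the standard greedy bound [11], the expected value is at least
$$\big(1-e^{-(k-\ell)/k}\big)f_1(O)+\big(1-e^{-\ell d/(4s)}\big)f_2(O).\tag{5}$$
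Take $\ell=\lceil\epsilon k\rceil$ and $d=\lceil4s/(\epsilon k)\rceil$. ■

The positive part of Theorem 4 follows by using the best of three algorithms. Let $c>0$ be a sufficiently small constant.

- A random $k$-set has ratio $k/n$.
- If $s_1>0$, let $k'=\min(k,\lfloor cs_1\min(s_1,\log Q)\rfloor)$. If $k'\ge s_1$, apply Theorem 3(a) with a small fixed $\epsilon$ and with $k'$ in place of $k$. Otherwise choose $s_1$ items greedily. The ratio is $\Omega(\max(k',s_1)/k)$.
- If $s_2<\infty$, use (5) with $s=s_2$, $d=\min(s_2,\lceil c\log Q\rceil)$, and $\ell$ chosen at random from $\{0,k\}$. The ratio is $\Omega(\min(1,k\log Q/s_2))$.

Each of them makes at most $\mathrm{poly}(n)Q^{O(c)}\le Q$ queries.

### 2.4 Hardness with a bounded number of queries

Once $s_1\gg\sqrt k$, Theorem 1 shows that the optimum cannot be hidden from all queries at once. We can still make its effect on the replies tiny, but exact replies reveal tiny effects. We therefore add random elements to the instance, and show that no linear combination of $Q$ replies can cancel their contribution while retaining the signal.

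#### 2.4.1 Inequalities concerning sparse tests

A *test with $R$ terms* is a function
$$\psi(A)=\sum_{j=1}^Rc_j\,1[A\cap T_j=\emptyset]$$
with real coefficients, where the sets $T_j$ may repeat. Thus $\int\psi\,d\sigma=\sum_jc_j\hat\sigma(T_j)$. For a nonnegative measure $\pi$, write $\|\psi\|_\pi=\int|\psi|\,d\pi$. It is important that the following bounds do not depend on the size of the coefficients.

**Lemma 10** *Let $\psi$ be a test with $R$ terms, and let $0<p\le\frac12$.*

*(a) If all $|T_j|\le s$, then $\big|\sum_jc_j(1-z)^{|T_j|}\big|\le R^2e^{8ps}\|\psi\|_{\pi_p}$ for every complex $z$ with $|z|\le p$.*

*(b) $\|\psi\|_{\pi_{2p}}\le R^2\|\psi\|_{\pi_p}$.*

**Proof.** Let $X=\sum_jc_j(1-z)^{|T_j|}$ and $W=\sum_j(1+4p)^{|T_j|}$. In place of (a) we prove the stronger bound $|X|\le W^2\|\psi\|_{\pi_p}$. We use induction on $|U|$. Both claims are clear when $U$ is empty.

Fix an item $i$. Let $\psi_0$ consist of the terms with $i\notin T_j$. Let $\psi_1$ consist of the other terms, with $i$ deleted from their sets. These are tests on $U\setminus\{i\}$, with associated quantities $R_0,X_0,W_0$ and $R_1,X_1,W_1$. Put $a=\|\psi_0+\psi_1\|_{\pi_p}$ and $b=\|\psi_0\|_{\pi_p}$. Then
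$$\|\psi\|_{\pi_p}=(1-p)a+pb,\qquad\|\psi_1\|_{\pi_p}\le a+b.$$

(a) We have $X=X_0+(1-z)X_1$ and $W=W_0+(1+4p)W_1$. By induction,
$$|X_0+X_1|\le(W_0+W_1)^2a,\qquad|X_0|\le W_0^2b,\qquad|X_1|\le W_1^2(a+b).$$
If $W_1\ge W_0$, write $X=(1-z)(X_0+X_1)+zX_0$. This gives
$$|X|\le(1+p)(W_0+W_1)^2a+pW_0^2b.$$
That suffices, because $W\ge(1+2p)(W_0+W_1)$ and $1+p\le(1-p)(1+2p)^2$.

If $W_1<W_0$, write $X=(1-p)(X_0+X_1)+pX_0+(p-z)X_1$. This gives
$$|X|\le\big((1-p)(W_0+W_1)^2+2pW_1^2\big)a+p\big(W_0^2+2W_1^2\big)b.$$
That suffices, because $W^2\ge(W_0+W_1)^2+8pW_1^2$ and $W_0^2+2W_1^2\le(W_0+W_1)^2$.

(b) Define $a',b'$ like $a,b$, with $2p$ in place of $p$. Then $\|\psi\|_{\pi_{2p}}=(1-2p)a'+2pb'$, and $a'\le R^2a$ by induction. So it is enough to show that $2b'\le R^2(a+b)$. Induction and the triangle inequality give
$$b'\le R_0^2b,\qquad b'\le R^2a+R_1^2(a+b).$$
If $b\le a$ or $2R_0^2\le R^2$, the first inequality suffices. Otherwise $a<b$ and $R_1<R_0$. Adding the two inequalities then gives $2b'\le R^2a+(R_0^2+2R_1^2)b\le R^2(a+b)$. ■

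The next lemma supplies the scales of the random perturbation.

**Lemma 11** *Let $R\ge n$, and let $\pi$ be a measure that is positive on every subset of $U$. There are numbers $\lambda_A>0$ with $\sum_A\lambda_A=O(R^4\|\pi\|)$ such that every test with at most $R$ terms satisfies $\|\psi\|_\pi\le\max_A\lambda_A|\psi(A)|$.*

**Proof.** Let $Y=100R^3$ and $\lambda_A=Y\pi(A)/X_A$, where the $X_A$ are independent exponential variables of mean $1$. With probability at least $7/8$, all $X_A\ge2^{-n-3}$. Also $E[X_A^{-1};X_A\ge2^{-n-3}]\le n+4$. So with probability at least $3/4$,
$$\lambda_A\le2^{n+3}Y\pi(A)\ \text{ for all }A,\qquad\sum_A\lambda_A\le8(n+4)Y\|\pi\|.\tag{6}$$

For a fixed $\psi$ with $\|\psi\|_\pi=1$,
$$\Pr\big[\max_A\lambda_A|\psi(A)|<2\big]=\prod_Ae^{-Y\pi(A)|\psi(A)|/2}=e^{-Y/2}.$$
Each of the $2^{nR}$ choices of $T_1,\dots,T_R$ gives a space of tests of dimension at most $R$. Its unit sphere in $\|\cdot\|_\pi$ has a net of mesh $2^{-n-3}/Y$ and size at most $(3Y2^{n+3})^R$. These nets have at most $e^{14R^2}$ points in total.

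Hence with positive probability (6) holds and all net points have $\max_A\lambda_A|\psi(A)|\ge2$. By (6), moving from a point of a sphere to its nearest net point changes this maximum by at most $1$. ■

#### 2.4.2 Back to the proof of Theorem 4

Let $R=Q+1$ and $m=\lfloor n/k\rfloor$. Let $\xi=R^{-C}$ for a sufficiently large constant $C$, and let $q=(C+3)\ln R/s_2$, with $q=0$ if $s_2=\infty$. Call a set *permitted* if its size is at most $s_1$ or at least $s_2$. This includes $\emptyset$.

We may assume that the expression in Theorem 4 is below a sufficiently small constant. In particular, $m\ge2$, $q\le\frac12$, and the cost $\eta$ below is at most $1$.

**Lemma 12** *There are a mask of cost $\eta=O(s_1\min(s_1,\log R)/k)$ and an everywhere positive measure $\pi$ with $\|\pi\|\le5n\xi$, such that $\delta_\alpha=\sigma_\alpha*\pi_{2q}$ satisfies*
$$\Big|\int\psi\,d\delta_\alpha\Big|\le\|\psi\|_\pi$$
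*for every $\alpha$ and every test with at most $R$ terms whose sets are all permitted.*

**Proof.** We first find a mask and a probability distribution $\beta^*$ such that, when all $|T_j|\le s_1$,
$$\Big|\int\psi\,d\sigma_\alpha\Big|\le\xi\|\psi\|_{\beta^*}.\tag{7}$$
Choose a positive integer $d=O(\log R)$ with $320dR^2e^{d/5}2^{-d}\le\xi$. If $s_1\le d$, use Lemma 7(i), which makes the left side of (7) zero.

Otherwise let $p=d/(40s_1)$. By Markov's inequality and duality, there is a signed measure $\nu$ on $[0,p/2]$ with $\|\nu\|\le4d^2/p=160ds_1$, such that $\int P\,d\nu=P'(0)$ for all polynomials of degree at most $d$. Set
$$\tau_\alpha=-\frac1k\int\big(\beta^\alpha_{1-\theta,1}-\beta^\alpha_{1,1-\theta}\big)d\nu(\theta),\qquad\beta=\frac2k\int\beta_{1-\theta,1}\,d|\nu|(\theta),\qquad\beta^*=\beta_{1-p,1}.$$
This mask has cost $O(ds_1/k)$.

Consider the polynomial $G(\theta)=\int\psi\,d(\beta^\alpha_{1-\theta,1}-\beta^\alpha_{1,1-\theta})$. By (1), $G'(0)=k\int\psi\,dp_\alpha$. Hence
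$$\int\psi\,d\sigma_\alpha=\frac1k\Big(G'(0)-\int G\,d\nu\Big).$$
Condition on the coins of the clusters, and let $I$ be the union of the clusters with label $1-\theta$. The conditional expectation of $\psi$ is $\sum_jc_j(1-\theta)^{|T_j\cap I|}$. Applying Lemma 10(a) on $I$ and averaging over the coins gives
$$|G(z)|\le2R^2e^{d/5}\|\psi\|_{\beta^*}\qquad\text{for }|z|\le p.$$
By Cauchy's estimates, on $[0,p/2]$ the polynomial $G$ differs from its Taylor polynomial of degree $d$ by at most $2^{-d}$ times this bound. The integral of the Taylor polynomial against $\nu$ is $G'(0)$. Since $\|\nu\|/k\le160d$, inequality (7) follows.

Now allow large sets as well. We have
$$\int\psi\,d\delta_\alpha=E_{B\sim\pi_{2q}}\int\psi(A\cup B)\,d\sigma_\alpha(A).$$
If $B$ meets all the large $T_j$, then $A\mapsto\psi(A\cup B)$ is a test with small sets only. By (7), such $B$ contribute at most $\xi\|\psi\|_{\beta^**\pi_{2q}}$ in absolute value.

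For the other $B$, fix $A$ and a large set $T=T_j$. Lemma 10(b), applied on $U\setminus T$ to the test $B\mapsto\psi(A\cup B)$, gives
$$E_{B\sim\pi_{2q}}\big[|\psi(A\cup B)|;\ B\cap T=\emptyset\big]\le R^2\Big(\frac{1-2q}{1-q}\Big)^{|T|}E_{B\sim\pi_q}|\psi(A\cup B)|.$$
The factor on the right is at most $R^2e^{-qs_2}=\xi/R$. Summing over $j$, these $B$ contribute at most $\xi\|\psi\|_{|\sigma_\alpha|*\pi_q}$. We may therefore take
$$\pi=\xi\Big(\pi_{1/2}+\beta^**\pi_{2q}+\sum_{\alpha=1}^m|\sigma_\alpha|*\pi_q\Big),$$
whose mass is at most $\xi(2+3m)$. ■

We now prove the negative part of Theorem 4.

**Proof.** Apply Lemma 11 to the measure $\pi$ of Lemma 12. For $C$ large enough, $\sum_A\lambda_A\le n^{-2}$.

Let $\mathcal T$ be a family of at most $R$ permitted sets. On the tests built from $\mathcal T$, the functional $\psi\mapsto\int\psi\,d\delta_\alpha$ has norm at most $1$ with respect to $\max_A\lambda_A|\psi(A)|$. By the Hahn–Banach theorem there is a signed measure $\delta_{\alpha,\mathcal T}$ with
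$$\hat\delta_{\alpha,\mathcal T}=\hat\delta_\alpha\ \text{ on }\mathcal T,\qquad\sum_A\frac{|\delta_{\alpha,\mathcal T}(A)|}{\lambda_A}\le1.\tag{8}$$

*The instances.* Let $w_0=(\pi_0+\beta)*\pi_{2q}$ and $w_\alpha=w_0+\delta_\alpha$. Let $K$ be a large scaling factor. Let the $Z_A$ be independent random integers, with $\Pr[Z_A=z]$ proportional to $e^{-|z|/(K\lambda_A)}$. For $0\le\alpha\le m$, define integer weights
$$W_\alpha(A)=\big\lceil K(w_\alpha(A)+2n\lambda_A)\big\rceil+Z_A.$$
Let $\mathcal E$ be the event that $|Z_A|\le2nK\lambda_A$ for all $A$. Its probability is at least $1-2^{n+1}e^{-2n}\ge\frac12$.

On $\mathcal E$ we have $W_\alpha/K=w_\alpha+e_\alpha$, where $e_\alpha\ge0$ and $\|e_\alpha\|\le4/n+2^n/K\le5/n$. By Lemma 6, for $\alpha\geq1$ the weights $W_\alpha$ then define a coverage function in which every $k$-set $S$ has
$$f(S)/\mathrm{opt}\le|S\cap O_\alpha|/k+2kq+2\eta+5/n.\tag{9}$$

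*A fixed family of queries.* Fix $\alpha\ge1$ and $\mathcal T$. The difference $W_\alpha-W_0$ is a nonrandom integer vector equal to $K\delta_\alpha+O(1)$. In this paragraph $O(1)$ means bounded independently of $K$. By (8), $K(\delta_\alpha-\delta_{\alpha,\mathcal T})$ lies in the subspace $\{\sigma:\hat\sigma=0\text{ on }\mathcal T\}$. This subspace has a basis of integer vectors, so it contains an integer vector $y$ within $O(1)$ of that point. Thus $\Delta=W_\alpha-W_0-y$ is an integer vector equal to $K\delta_{\alpha,\mathcal T}+O(1)$.

There are finitely many pairs $(\alpha,\mathcal T)$. So for $K$ large enough, all of them satisfy $\sum_A|\Delta(A)|/(K\lambda_A)\le2$.

The transforms of $W_\alpha$ and $W_0+\Delta$ agree on $\mathcal T$. Shifting $Z$ by $\Delta$ changes the probability of each of its values by a factor of at most $e^2$. Hence for every vector $v$,
$$\Pr\big[\hat W_\alpha|_{\mathcal T}=v\big]\le e^2\Pr\big[\hat W_0|_{\mathcal T}=v\big].\tag{10}$$

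*Adaptive algorithms.* Fix the coins of the algorithm. Give it $\hat W(\emptyset)$, and answer each query $T$ with $\hat W(T)$. These values determine $f(T)$. On replies that fit no coverage function, let the algorithm stop with an arbitrary $k$-set.

A given transcript occurs exactly when $\hat W$ takes the listed values on the listed sets, of which there are at most $R$. So (10) applies to every transcript. Writing $S$ for the output,
$$E_{W_\alpha}\big[|S\cap O_\alpha|\ \big|\ \mathcal E\big]\le2e^2\,E_{W_0}\big[|S\cap O_\alpha|\big].$$
The average of the right side over $\alpha=1,\dots,m$ is at most $2e^2k/m$.

Choose $\alpha$ uniformly at random, and draw $W_\alpha$ conditioned on $\mathcal E$. This distribution does not depend on the algorithm or its coins. By (9), the expected ratio on it is $O(1/m+kq+\eta+1/n)$, which is the bound of the theorem. ■

## 3 Discussion

For a general submodular function, experiments are only as informative as the permitted size that is closest to $k$. For a coverage function, every permitted size $s$ contributes about $\min(s/k,k/s)$, and the contributions add up.

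Polynomial time algorithms can collect only a logarithmic number of these contributions. For every $\Lambda$, their best ratio is at most $O(\mu_{\max}\log n+k/n)$, by Theorem 4. It is at least $\Omega(\mu_{\max})$, by running the local search of [7] at the best permitted size. Theorem 3 shows that the logarithmic gain can really occur.

### 3.1 Robustness of our results

The negative results hold for unweighted coverage functions with exact replies, and hence also for weighted functions and noisy replies. As in [7], the number of elements is not bounded in terms of $n$.

The algorithms of Theorem 3 do not need exact replies. They use the replies only through linear combinations whose coefficients have absolute sum $2^{O(d)}$. Hence they tolerate an additive error of $\epsilon2^{-O(d)}\mathrm{opt}/k$ in each reply. In the polynomial time range, this is an inverse polynomial fraction of $\mathrm{opt}$.

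### 3.2 A single query size

Theorem 4 is tight up to constants, but Theorem 1 leaves a logarithmic gap when $\mu$ is small. The simplest case that we do not settle is the following.

**Question 13** *For $\Lambda=\{s\}$ with $s=o(k)$ and $n$ large, is the best ratio for max $k$-coverage $O(s/k)$?*
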